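# Simulation-Based Filtering of Weakly Interacting Systems: The Minimax Order of the Log Number of Particles

Claude

*Autonomous unpublished manuscript*

The bootstrap filter uses a model only by simulating its dynamics and evaluating its likelihood, and it typically needs a number of particles exponential in the dimension $d$. This article determines what the best algorithm with the same access needs, up to a constant factor in the exponent. The models considered have coordinates that mix in time, interact weakly on a graph of bounded degree, and are observed through likelihood factors bounded above and below. To estimate one-coordinate filtering expectations, or the predictive log-likelihood per coordinate, with small error $\varepsilon$ at all times, the logarithm of the number of simulations per step must be, and can be, of order

$$\log(1/\varepsilon)\,\log\{2+d/\log(1/\varepsilon)\}.$$

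The lower bound allows arbitrary adaptive branching and unlimited computation. The upper bound is attained online, without localization, by a signed mixture of particle filters with tempered weights. It extends to strong bounded interactions if the observations are accurate enough to serve as proposals and the transition density can be evaluated. In the weakly interacting class, a simulation-based algorithm again has exponential worst-case cost if it must use common nonnegative weights, converge at a fixed polynomial rate, or estimate the likelihood without bias.

KEY WORDS: Analytic continuation; Curse of dimensionality; Minimax lower bound; Particle filter; Signed weights; Tempering.

## 1. INTRODUCTION

A state-space model consists of an unobserved Markov chain and a sequence of observations,

$$x_n\sim p(\cdot\,|\,x_{n-1}),\qquad y_n\sim p(\cdot\,|\,x_n),\qquad n\ge1,\tag{1}$$

where $x_0$ is fixed and both densities may change with $n$. Online filtering asks for the posterior mean $\mu_n=E[h\,|\,y_{1:n}]$ of a target function $h$ and for the predictive log-likelihood $\Lambda_n=\log p(y_n|y_{1:n-1})$. Sequential Monte Carlo (SMC) approximates both with weighted particles. Its simplest form, the bootstrap filter of Gordon, Salmond, and Smith (1993), needs only a simulator of the dynamics and the values of the likelihood.

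Li, Chen, and Tan (2016) studied how much SMC gains from combining several proposals and recomputing the weights. Their design principle is to make the integrand close to a linear combination of the components. They noted that the regression weights of Owen and Zhou (2000) may be negative and so cannot be resampled directly. They therefore adopted the positive weights of Tan (2004), which are equivalent to first order in a fixed model.

That analysis concerns the constant in a central limit theorem. When the state has $d$ coordinates, this constant typically grows exponentially in $d$. The question then becomes whether any way of combining and reweighting simulated particles avoids exponential cost, and what the least possible cost is.

This article answers the question for the type of model on which the high-dimensional theory of Rebeschini and van Handel (2014, 2015) is built. Each coordinate mixes in time, spatial interactions are weak and of bounded degree, and each likelihood factor has a bounded logarithm. Let $N^*(d,\varepsilon)$ be the least number of simulations per step with which an algorithm having the bootstrap filter's access estimates one-coordinate expectations with error $\varepsilon$ at all times. Theorem 2 shows that

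$$\log N^*(d,\varepsilon)\asymp\log(1/\varepsilon)\,\log\Big\{2+\frac d{\log(1/\varepsilon)}\Big\}\tag{2}$$

for all $d$ and all $\varepsilon$ below a constant. At any fixed accuracy the cost is thus polynomial in $d$.

The bound is attained by running several ordinary particle filters with strongly tempered weights and combining their outputs with fixed coefficients of both signs. Each filter resamples with its own positive weights, so the negative coefficients never enter a resampling step.

Two limitations should be stated at once. The constants in (2) are not identified, and those given by the proof are large, so no claim is made about practical performance. Also, the lower bound does not cover methods that splice coordinates of different particles, evaluate individual likelihood factors, or evaluate transition densities.

Section 2 reviews related work. Section 3 gives the algorithm and its time-uniform error bound. Section 4 gives the minimax theorem and its consequences. All proofs are in the Appendix.

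## 2. OVERVIEW OF RELATED BACKGROUND

### 2.1 SMC With Tempered Weights

Let $q(x_n|x_{n-1})$ be a proposal density, which may depend on $y_n$. The logarithm of the usual incremental weight is

$$\ell_n(x_{n-1},x_n)=\log\frac{p(x_n|x_{n-1})\,p(y_n|x_n)}{q(x_n|x_{n-1})}.$$

A particle filter that uses $e^{\beta\ell_n}$ in place of $e^{\ell_n}$ at every step approximates

$$\pi_n^\beta(h)=\frac{E_q[h\exp\{\beta(\ell_1+\cdots+\ell_n)\}]}{E_q[\exp\{\beta(\ell_1+\cdots+\ell_n)\}]},\tag{3}$$

where $E_q$ refers to the proposal chain. The quantity of interest is $\mu_n=\pi_n^1(h)$. A small $\beta$ stabilizes the weights but changes the target.

### 2.2 Particle Filters in High Dimensions

Bengtsson, Bickel, and Li (2008) proved that the standard weights collapse in high dimension unless the sample is extremely large. Snyder, Bengtsson, and Morzfeld (2015) studied the same collapse for the optimal proposal. Chatterjee and Diaconis (2018) related the sample size of ordinary importance sampling to the exponential of a Kullback–Leibler divergence. Block and Shetty (2026) gave upper and lower bounds for estimating normalizing constants under a bound on a divergence. These results leave room for other estimators to exploit weak dependence between coordinates.

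The known remedies with guarantees use more of the model. Beskos, Crisan, and Jasra (2014) inserted Markov chain moves between tempered targets, and Beskos et al. (2017) built each particle coordinate by coordinate. Rebeschini and van Handel (2014, 2015) weighted and resampled spatial blocks separately. Their bounds are free of $d$ and $n$, and so have better dependence on $d$ than (2). Their algorithm needs the geometry, the separate likelihood factors, and the ability to restart the simulator from spliced states.

### 2.3 Extrapolation in the Temperature

Recovering a target from its behavior near $\beta=0$ goes back to the cumulant expansion of Zwanzig (1954). Barvinok (2016) developed analytic continuation through a zero-free region into a deterministic method for explicitly given partition functions. Xi et al. (2025) showed that tempered posterior expectations are analytic under mild conditions, and extrapolated them to post-process an SMC sampler.

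The use of extrapolation below comes from this line of work. The contributions here are a recursive filter whose error is controlled uniformly in time with explicit dependence on $d$, and the proof that this dependence has the optimal order on the logarithmic scale.

## 3. SIGNED MIXTURE SMC

### 3.1 The New Algorithm

Let $\psi$ be one of the maps

$$\psi(z)=\frac{4r}{\pi}\operatorname{artanh}z\quad(0<r\le1),\qquad\text{or}\qquad\psi(z)=2z.\tag{4}$$

The image $\Omega$ of the open unit disk is the strip $|\operatorname{Im}\beta|<r$ in the first case and the disk $|\beta|<2$ in the second. Define $\rho\in[1/2,1)$ by $\psi(\rho)=1$. Given an integer $k\ge1$, set

$$z_l=\frac l{2\max(d,k)},\qquad\beta_l=\psi(z_l),\qquad\alpha_l=\prod_{i\ne l}\frac{\rho-z_i}{z_l-z_i},\qquad l=1,\ldots,k.\tag{5}$$

The $\alpha_l$ are Lagrange interpolation coefficients, so they sum to one. Since $\psi(z)\le2z$ on $[0,1/2]$, we have $0<\beta_l\le\min(1,k/d)$.

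**Signed Mixture SMC (SM-SMC).** Start $k$ populations of $N$ particles at $x_0$. At time $n$, carry out the following steps in each population $l$.

1. Propagation: Draw $x_n^{(l,j)}$ from $q(\cdot\,|\,\tilde x_{n-1}^{(l,j)})$, independently for $j=1,\ldots,N$.
2. Weighting: Set $w_n^{(l,j)}=\exp\{\beta_l\,\ell_n(\tilde x_{n-1}^{(l,j)},x_n^{(l,j)})\}$.
3. Resampling: Obtain $\tilde x_n^{(l,1)},\ldots,\tilde x_n^{(l,N)}$ by multinomial resampling within the population, using these weights.

The estimators are

$$\hat\mu_n=\sum_{l=1}^k\alpha_l\frac{\sum_jw_n^{(l,j)}h(\tilde x_{n-1}^{(l,j)},x_n^{(l,j)})}{\sum_jw_n^{(l,j)}},\qquad\hat\Lambda_n=\sum_{l=1}^k\frac{\alpha_l}{\beta_l}\log\Big(\frac1N\sum_jw_n^{(l,j)}\Big).\tag{6}$$

*Remark 1.* The estimator $\hat\mu_n$ is a weighted average of $kN$ particles. Like regression weights, its weights sum to one, do not depend on $h$, and can be negative. The linear-combination principle of Li, Chen, and Tan (2016) is applied here to low-dimensional marginals only. No component needs to be close to the joint filtering distribution.

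*Remark 2.* The algorithm never looks inside a state. It is unchanged by a one-to-one transformation of the state space, so the coordinates in the conditions below need to exist but need not be known.

*Example.* Take one time step with $d$ independent uniform signs $x^v$, the bootstrap proposal, and a likelihood proportional to $\exp(\sum_vx^v)$. The relative second moment of the tempered weight is $(1+\tanh^2\beta)^d$, which is exponential in $d$ at $\beta=1$. The tempered mean of $x^v$ is $\tanh\beta$, which is analytic in a strip that does not depend on $d$. The algorithm samples where the first quantity is moderate and continues the second to $\beta=1$.

### 3.2 Theoretical Results

Let $x_n=(x_n^1,\ldots,x_n^d)$, where coordinate $v$ lies in a standard Borel space with a reference probability measure $\lambda^v$. The observations are fixed, and $\operatorname{osc}f=\sup f-\inf f$. Assume that:

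**(C1)** The densities factor as

$$p(x_n|x_{n-1})=\prod_vp_n^v(x_n^v|x_{n-1}),\qquad p(y_n|x_n)=\prod_vg_n^v(x_n^v).$$

Here $p_n^v$ is a transition density with respect to $\lambda^v$ that depends on $x_{n-1}$ only through the coordinates in a set $\mathcal N(v)\ni v$. Each $\mathcal N(v)$ has at most $\Delta$ elements, and each coordinate belongs to at most $\Delta$ of these sets.

Assume also one of the following, for all $n$ and $v$.

**(C2)** (Weak interaction.) There are one-coordinate transition densities $\bar p_n^v(x_n^v|x_{n-1}^v)$ such that

$$\delta\le\bar p_n^v\le1/\delta,\qquad|\log p_n^v-\log\bar p_n^v|\le\gamma.$$

In addition, $\operatorname{osc}\log g_n^v\le B$. In this case SM-SMC uses the bootstrap proposal $q=p$ and the first map in (4).

**(C3)** (Accurate observations.) Each coordinate space has a measurable metric $\varrho\le1$, and $\log p_n^v$ is $B$-Lipschitz in each coordinate of $(x_{n-1},x_n^v)$. The probability measure $\nu_n^v\propto g_n^v\lambda^v$ is well defined, and for some point $o_n^v$,

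$$\int\varrho(z,o_n^v)\,\nu_n^v(dz)\le\gamma.$$

In this case SM-SMC uses the proposal $\bigotimes_v\nu_n^v$, as in Lin et al. (2005), and the second map in (4).

**Theorem 1.** There are positive constants $\gamma_0(\delta,\Delta)$, $r(\delta,\Delta,B)$ and $\gamma_1(\Delta,B)$ with the following property. Suppose that (C1) holds, together with either (C2) for $\gamma\le\gamma_0$, using this $r$ in (4), or (C3) for $\gamma\le\gamma_1$. Let $|h|\le1$ depend on at most $J$ coordinates of $(x_{n-1},x_n)$. Then for all $d,k,N,n\ge1$,

$$\|\hat\mu_n-\mu_n\|_2+\frac1d\|\hat\Lambda_n-\Lambda_n\|_2\le C\rho^k+\frac{\{C(1+d/k)\}^k}{\sqrt N}.\tag{7}$$

The norm is the root mean square over the simulation. The constant $C$ depends only on $\Delta$, $B$, $J$ and, under (C2), $\delta$.

Condition (C2) is of the type used by Rebeschini and van Handel (2014, sec. 4). The threshold $\gamma_0$ does not depend on $B$, so the observations can be as informative as any fixed bound allows. The graph need not be a lattice.

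Condition (C3) allows interactions of any fixed strength $B$. On finite coordinate spaces with positive transition probabilities, it requires that each $\nu_n^v$ put mass at least $1-\gamma$ on one value. The threshold $\gamma_1$ does not shrink with $d$, so the total uncertainty about the state may still grow linearly in $d$.

### 3.3 The Choice of the Number of Filters and Particles

Write $L=\log(1/\varepsilon)$, with $\varepsilon\le1/e$. Take $k=\lceil C'L\rceil$, where $C'\ge1$ is large enough that $C\rho^k\le\varepsilon/2$. Then take

$$N=\lceil4\varepsilon^{-2}\{C(1+d/k)\}^{2k}\rceil.$$

Substitution in (7) gives the following.

**Corollary 1.** Under the conditions of Theorem 1, this choice makes the left side of (7) at most $\varepsilon$ at all times, and the total number of particles satisfies

$$\log(kN)\le C''L\log(2+d/L).$$

The constant $C''$ depends on the same parameters as $C$.

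## 4. OPTIMALITY AMONG SIMULATION ALGORITHMS

### 4.1 The Minimax Theorem

Fix $0<\delta\le1$, $\Delta\ge3$, $B>0$ and $0<\gamma\le\gamma_0(\delta,\Delta)$. Let $\mathcal M_d$ be the class of models and observation sequences that satisfy (C1) and (C2) with these constants.

A *simulation algorithm* for time $n$ may know these constants, the state spaces, the sets $\mathcal N(v)$, the state $x_0$ and the observations. It learns about the densities and the target function only through calls.

A call in generation $t$ names a particle already produced in generation $t-1$, or $x_0$ when $t=1$. It draws a child $x_t$ from the transition law and returns $x_t$ and $p(y_t|x_t)$. When $t=n$ it also returns $h(x_t)$. Calls can be chosen adaptively and in any order, and the output is any function of the returned values and of additional randomness. The algorithm has *budget* $N$ if it makes at most $N$ calls in each generation.

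This definition allows any resampling, branching or look-ahead scheme built from such calls, and any regression or other post-processing of the results. It does not require the algorithm to be online. Under (C2), SM-SMC is a simulation algorithm with budget $kN$.

Let $N^*(d,\varepsilon)$ be the least budget with which $\mu_n$ can be estimated with mean absolute error at most $\varepsilon$, for every $n$, every member of $\mathcal M_d$, and every $|h|\le1$ depending on one coordinate of $x_n$. Define $N^*_\Lambda(d,\varepsilon)$ in the same way for $\Lambda_n/d$.

**Theorem 2.** There are positive constants $c$, $C$ and $\varepsilon_0$, depending only on $(\delta,\Delta,B,\gamma)$, such that for all $d\ge1$ and $0<\varepsilon\le\varepsilon_0$, with $L=\log(1/\varepsilon)$,

$$cL\log(2+d/L)\le\log N^*(d,\varepsilon)\le CL\log(2+d/L).$$

The same bounds hold for $N^*_\Lambda(d,\varepsilon)$. SM-SMC attains both upper bounds.

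For $e^{-\sqrt d}\le\varepsilon\le\varepsilon_0$, the optimal budget is therefore $d^{\Theta(\log(1/\varepsilon))}$. Taking $\varepsilon=1/d$ shows that estimating $\Lambda_n$ itself with error one costs $d^{\Theta(\log d)}$ for large $d$. The familiar regime, with a budget polynomial in $1/\varepsilon$ and an exponent free of $d$, is reached only when $\varepsilon$ is exponentially small in $d$.

### 4.2 Requirements That Force Exponential Cost

The bootstrap filter has a root-$N$ rate, an unbiased likelihood estimate and nonnegative weights. SM-SMC gives up all three, and the next two results show that this is necessary.

**Corollary 2.** For each $\kappa>0$ there are $c>0$ and $d_0$ such that the following hold for $d\ge d_0$.

(i) Suppose that, for every $N$, some simulation algorithm with budget $N$ has worst-case error at most $AN^{-\kappa}$ in one of the two problems of Theorem 2. Then $A\ge e^{cd}$.

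(ii) Suppose that a simulation algorithm with budget $N$ estimates $p(y_{1:n})$ without bias and with relative variance at most $V$, throughout $\mathcal M_d$ and for all $n\le\lceil\log_2d\rceil$. Then $N(1+V)\ge e^{cd}$.

Rebeschini and van Handel (2015, sec. 1.3) suggested that a rate slower than $N^{-1/2}$ is probably unavoidable in high dimension. Part (i) proves this for simulation algorithms, and also excludes every other fixed power of $N$.

The last result is an elementary form of weight collapse. Here and in the Appendix, put

$$a=\tanh(B/2),\qquad\tau=1-e^{-\gamma}.$$

**Proposition 1.** Consider members of $\mathcal M_d$ with state space $\{-1,1\}^d$. Suppose that the posterior means of $x_1^1,\ldots,x_1^d$ are estimated from $N$ time-one particles with one common set of nonnegative weights summing to one.

(i) For a simulation algorithm, the worst-case mean absolute error for $E[x_1^v|y_1]$ is at least $a-\sqrt{2\log(N)/d}$.

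(ii) For any method that produces these particles before seeing $y_2$, the worst-case mean absolute error for $E[x_1^v|y_{1:2}]$ is at least $a\tau-\sqrt{2\log(N)/d}$.

Part (ii) permits arbitrary proposals and control variates, as long as the time-one particles do not use $y_2$. Theorem 1 covers the targets in both parts.

## 5. SUMMARY

For weakly interacting models satisfying (C1) and (C2), the logarithm of the optimal simulation budget has the order (2) in every dimension and at every sufficiently small error. A signed mixture of tempered particle filters attains this order online and uniformly in time. The same construction handles strong interactions under the accurate-observation condition (C3), for which no matching lower bound is claimed. The sharp constant in (2) and the treatment of unbounded log-likelihoods remain open.

## APPENDIX A: PROOF OF RESULTS

Lemmas A.1 and A.2 give analyticity and forgetting with constants free of $d$ and $n$. Lemmas A.3 and A.4 bound the simulation and extrapolation errors. Lemma A.5 constructs the models for the lower bound. Constants denoted by $C$ may change from line to line.

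The first lemma is a cluster expansion argument in the manner of Kotecký and Preiss (1986) and Dobrushin (1996). The coloring step is as in Janson (2004).

**Lemma A.1.** Let $f_i$, $i\in I$, be finitely many bounded complex functions, each assigned a nonempty set of variables from an independent family and depending only on those. Call two indices neighbors if their sets intersect. Suppose that each index has at most $K$ neighbors, itself included, and that

$$(E|f_i|^K)^{1/K}\le\eta:=\frac1{e^2(K+1)}.$$

Put $Z(S)=E\prod_{i\in S}(1+f_i)$. Then $Z(I)\ne0$. If $|h|\le1$ and $h$ shares variables with at most $JK$ of the $f_i$, then

$$\Big|E\Big[h\prod_{i\in I}(1+f_i)\Big]\Big|\le e^{2J}|Z(I)|.$$

*Proof.* Write $f_D=\prod_{i\in D}f_i$. Color the indices with $K$ colors so that distinct neighbors have different colors. Functions of one color are independent, so Hölder's inequality across colors gives $E|f_D|\le\eta^{|D|}$.

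Let $T_s$ be the maximum over $i$ of $\sum(e\eta)^{|D|}$, where the sum is over connected sets $D\ni i$ with $|D|\le s$. Removing $i$ from such a set leaves components that each contain a neighbor of $i$. Assigning each component to its first such neighbor gives $T_s\le e\eta(1+T_{s-1})^K$. Since $T_0=0$, induction gives

$$T_s\le e^2\eta=\frac1{K+1}\qquad\text{for all }s.\tag{A.1}$$

We next show by induction on $|S|$ that, for $i\in S$,

$$|Z(S)-Z(S\setminus i)|\le\frac{|Z(S\setminus i)|}{K+1}.\tag{A.2}$$

By the induction hypothesis, $Z$ is nonzero on smaller sets, and deleting one index from a smaller set multiplies $|Z|$ by at most $1+1/K$. Let $\bar D$ be the set of all neighbors of elements of $D$, so that $|\bar D|\le K|D|$. Expand the product and group its terms by the connected component containing $i$. Independence gives

$$Z(S)-Z(S\setminus i)=\sum_{\substack{D\subset S\text{ connected}\\ i\in D}}E[f_D]\,Z(S\setminus\bar D).$$

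Here $|Z(S\setminus\bar D)|\le e^{|D|}|Z(S\setminus i)|$, so (A.1) proves (A.2). In particular, $Z(I)\ne0$.

Let $I_h$ be the set of indices that share a variable with $h$. The same expansion gives

$$E\Big[h\prod_i(1+f_i)\Big]=\sum_DE[hf_D]\,Z\big(I\setminus(I_h\cup\bar D)\big),$$

where $D$ ranges over the sets, possibly empty, all of whose components meet $I_h$. By (A.1) and (A.2), the modulus is at most

$$e^J|Z(I)|\sum_D(e\eta)^{|D|}\le e^J|Z(I)|\Big(1+\frac1{K+1}\Big)^{JK}\le e^{2J}|Z(I)|.\qquad\square$$

We now specify the constants of Theorem 1. Let $K=3\Delta^2$, let $\eta$ be as in Lemma A.1, and let $B'=(\Delta+1)B$. Under (C2), let $b\ge2$ be the least integer with $\delta^{-4}(1-\delta^2)^{b-1}\le\eta/12$, and put

$$\gamma_0=\frac\eta{12b},\qquad r=\min\Big(1,\frac\eta{12bB}\Big).$$

Under (C3), put $b=1$ and $\gamma_1=\{\eta/(4B'e^{2B'})\}^K$.

In both cases $\ell_s=\sum_v\ell_s^v$. Under (C2), $\ell_s^v=\log g_s^v$. Under (C3), $\ell_s^v=\log p_s^v+\log\int g_s^v\,d\lambda^v$. Each $\ell_s^v$ depends on at most $\Delta+1$ coordinates of $(x_{s-1},x_s)$ and has oscillation at most $B'$.

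Fix $n$, and let $E_{t,x}$ denote expectation for the proposal chain started from $x_t=x$. For $\theta\in\Omega^n$ define

$$Z_{t,x}(\theta)=E_{t,x}\exp\Big(\sum_{s=t+1}^n\theta_s\ell_s\Big),\qquad P_{t,x}^\theta(h)=\frac{E_{t,x}[h\exp(\sum_{s=t+1}^n\theta_s\ell_s)]}{Z_{t,x}(\theta)}.$$

The numerator and the denominator are entire functions of $\theta$.

**Lemma A.2.** Under the conditions of Theorem 1, $Z_{t,x}(\theta)\ne0$ for all $0\le t<n$, all $x$ and all $\theta\in\Omega^n$. Let $|h|\le1$ depend on at most $J$ coordinates, all at times in $[s,n]$, where $s\ge t$. Then, for all $x$ and $x'$,

$$|P_{t,x}^\theta(h)|\le e^{2J},\qquad|P_{t,x}^\theta(h)-P_{t,x'}^\theta(h)|\le4e^{2J}2^{-(s-t)/b}.\tag{A.3}$$

*Proof.* Let $t_j=t+jb$, and call the time interval $(t_{j-1},t_j]$ block $j$. We construct independent variables $\xi_{j,v}$, $j\ge1$, whose law does not depend on $x$, and functions $f_{j,v}$. With $\xi_{0,v}=x^v$, they will satisfy:

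(a) The path of coordinate $v$ on block $j$ is a function of $(\xi_{j-1,v},\xi_{j,v})$.

(b) The function $f_{j,v}$ depends only on the variables indexed by $\{j-1,j\}\times\mathcal N(v)$, and $(E|f_{j,v}|^K)^{1/K}\le\eta/2$.

(c) The numerator of $P_{t,x}^\theta(h)$ equals $E[h\prod_{j,v}(1+f_{j,v})]$ times a nonzero constant that does not depend on $h$.

The state $x$ will enter the functions in (a) and (b) only through the $\xi_{0,v}$.

*Construction under (C3).* Take $\xi_{j,v}=x_{t+j}^v$, with law $\nu_{t+j}^v$. For $u>t$, let

$$\tilde\ell_u^v=\log p_u^v(x_u^v|x_{u-1})-\log p_u^v(o_u^v|o_{u-1}),$$

where $o_t$ is taken to be $x$. Put $f_{u-t,v}=\exp(\theta_u\tilde\ell_u^v)-1$. The Lipschitz condition gives $|\tilde\ell_u^v|\le B'$ and $E|\tilde\ell_u^v|\le B'\gamma$. As $|\theta_u|<2$, we have $|f_{u-t,v}|\le2e^{2B'}|\tilde\ell_u^v|$. Hence

$$(E|f_{j,v}|^K)^{1/K}\le2B'e^{2B'}\gamma^{1/K}\le\eta/2,$$

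and (a)–(c) hold.

*Construction under (C2).* We may assume that $b$ divides $n-t$, by appending steps with $p^v=\bar p^v=g^v=1$. Fix $v$ and omit it from the notation. Consider the law of a one-coordinate path with density proportional to

$$\prod_{u>t}\bar p_u(x_u|x_{u-1})\exp\{(\operatorname{Re}\theta_u)\ell_u(x_u)\}.$$

Integrating backward in time shows that this is a Markov chain. Its kernel at time $u$ is proportional to $\bar p_u(z'|z)G_u(z')\lambda(dz')$, for a bounded positive function $G_u$ that does not depend on the starting point.

With respect to the probability measure $\bar\nu_u\propto G_u\lambda$, this kernel has a density in $[\delta^2,\delta^{-2}]$. It therefore contracts total variation by the factor $1-\delta^2$. The $b$-step density $R_j(z,z')$ across block $j$, taken with respect to $\bar\nu_{t_j}$, thus satisfies

$$R_j\ge\delta^2,\qquad|R_j(z,z')-R_j(o,z')|\le\delta^{-2}(1-\delta^2)^{b-1},$$

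where $o$ is any fixed point. Consequently $A_j(z,z')=R_j(z,z')/R_j(o,z')$ satisfies $|A_j-1|\le\eta/12$.

Let $\xi_{j,v}$ consist of an endpoint $x_{t_j}^v$ with density $R_j(o,\cdot)$ and an independent uniform variable. Use the uniform variable to draw the interior of block $j$ from the bridge of the chain between its two endpoints. This gives (a). Multiplying the product law of the $\xi_{j,v}$ by $\prod_{j,v}A_j^v$ recovers the law of the $d$ independent chains started from $x$. Hence (c) holds with

$$1+f_{j,v}=A_j^v(x_{t_{j-1}}^v,x_{t_j}^v)\prod_{u=t_{j-1}+1}^{t_j}\frac{p_u^v}{\bar p_u^v}\exp\big[\mathrm i(\operatorname{Im}\theta_u)\{\ell_u^v(x_u^v)-\ell_u^v(o)\}\big].$$

This function has the dependence required in (b), and

$$|f_{j,v}|\le\exp(\eta/12+b\gamma+brB)-1\le e^{\eta/4}-1\le\eta/2.$$

*Conclusion.* Two factors can share a variable only if their block indices differ by at most one and their sets $\mathcal N(v)$ intersect. Each factor therefore has at most $3\Delta^2=K$ neighbors. By (a), $h$ shares variables with at most $3\Delta J\le JK$ factors. Lemma A.1, applied to the functions $zf_{j,v}$, shows that

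$$F_x(z)=\frac{E[h\prod(1+zf_{j,v})]}{E[\prod(1+zf_{j,v})]}$$

has a nonzero denominator and modulus at most $e^{2J}$ for $|z|\le2$. Taking $z=1$ proves that $Z_{t,x}(\theta)\ne0$ and gives the first inequality in (A.3).

Put $j_0=\lceil(s-t)/b\rceil$. If $j_0\le1$, the second inequality follows from the first. Suppose that $j_0\ge2$, so that $h$ does not involve $x$.

Give each factor its own variable $z_{j,v}$ and expand the ratio at zero. The coefficient of a monomial with support $D$ can be computed after setting all variables outside $D$ to zero. If a component of $D$ shares no variable with $h$, its contribution cancels from the ratio by independence, and the coefficient is zero.

Factors that share a variable with $h$ have block index at least $j_0-1$. A nonzero coefficient of total degree $i$ therefore involves only factors with block index at least $j_0-i$. For $i\le j_0-2$, these factors do not involve $x$. Thus $F_x-F_{x'}$ has a zero of order at least $j_0-1$ at the origin. The Schwarz lemma on $|z|\le2$ gives

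$$|F_x(1)-F_{x'}(1)|\le2e^{2J}2^{-(j_0-1)}.\qquad\square$$

For $\beta\in\Omega$ and $0\le u\le1$, put $\theta(\beta,u)=(\beta,\ldots,\beta,u\beta)$. This lies in $\Omega^n$ because $\Omega$ is convex and contains zero. Define

$$\Gamma_n(\beta)=\int_0^1P_{0,x_0}^{\theta(\beta,u)}(\ell_n)\,du.$$

For real $\beta$, differentiating $\log Z_{t,x}(\theta(\beta,u))$ in $u$ gives

$$\log P_{t,x}^{\theta(\beta,0)}(e^{\beta\ell_n})=\beta\int_0^1P_{t,x}^{\theta(\beta,u)}(\ell_n)\,du.\tag{A.4}$$

In particular, $\Gamma_n(1)=\Lambda_n$.

**Lemma A.3.** Consider one population with temperature $0<\beta\le1$, weights $w_n^{(j)}$ and weighted average $\hat\pi_n^\beta(h)$. Under the conditions of Theorem 1,

$$\|\hat\pi_n^\beta(h)-\pi_n^\beta(h)\|_2\le\frac{Ce^{C\beta d}}{\sqrt N},\qquad\Big\|\frac1\beta\log\Big(\frac1N\sum_jw_n^{(j)}\Big)-\Gamma_n(\beta)\Big\|_2\le\frac{Cd\,e^{C\beta d}}{\sqrt N}.$$

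*Proof.* We use the standard telescoping argument (Del Moral and Guionnet 2001). Allow an exponent $\theta_t\in[0,\beta]$ at time $t$ and any bounded function $\varphi(x_{n-1},x_n)$. Define

$$W_t(x,z)=e^{\theta_t\ell_t(x,z)}Z_{t,z}(\theta),\qquad H_t(x,z)=P_{t,z}^\theta(\varphi),$$

with $Z_{n,z}=1$ and $H_n=\varphi$. Let $U_t=\sum_jW_tH_t/\sum_jW_t$, evaluated at the pairs $(\tilde x_{t-1}^{(j)},x_t^{(j)})$, and let $U_0=P_{0,x_0}^\theta(\varphi)$. Then $U_n$ is the particle estimate of $U_0$.

Given the weighted particles at time $t-1$, these pairs are independent and identically distributed. By the Markov property, the ratio of the conditional means of $W_tH_t$ and $W_t$ is $U_{t-1}$. The variables $W_t(H_t-U_{t-1})$ are therefore conditionally centered, and they are bounded by $(\sup W_t)\operatorname{osc}H_t$. Summing the resulting bounds on $U_t-U_{t-1}$ gives

$$\|U_n-U_0\|_2\le\frac1{\sqrt N}\sum_{t=1}^n\frac{\sup W_t}{\inf W_t}\operatorname{osc}H_t.\tag{A.5}$$

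Next,

$$\log Z_{t,z}(\theta)=\int_0^1\sum_{s>t}\sum_v\theta_sP_{t,z}^{u\theta}(\ell_s^v)\,du.$$

Apply (A.3) to each $\ell_s^v$, after subtracting a constant and dividing by $B'$. This shows that the oscillation of $\log Z_{t,z}(\theta)$ in $z$ is at most

$$C\beta d\sum_{s>t}2^{-(s-1-t)/b}\le C\beta d.$$

Since $\operatorname{osc}\ell_t\le B'd$, it follows that $\sup W_t/\inf W_t\le e^{C\beta d}$.

For the first claim, take $\theta=\theta(\beta,1)$ and $\varphi=h$. By (A.3), $\operatorname{osc}H_t\le C2^{-(n-t)/b}$, and (A.5) gives the result.

For the second claim, take $\theta=\theta(\beta,0)$ and $\varphi=e^{\beta\ell_n}$. Then $U_n=N^{-1}\sum_jw_n^{(j)}$, and $U_0=e^{\beta\Gamma_n(\beta)}$ by (A.4). Subtracting a constant from $\ell_n$ does not change $\log U_n-\log U_0$, so we may assume that $e^{-\beta B'd}\le\varphi\le1$. Then

$$\operatorname{osc}H_t\le\operatorname{osc}\log H_t\le C\beta d\,2^{-(n-t)/b}.$$

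The last inequality follows from (A.3) and (A.4) for $t<n$, and is immediate for $t=n$. Finally, $|\log U_n-\log U_0|\le e^{\beta B'd}|U_n-U_0|$. Apply (A.5) and divide by $\beta$. $\square$

**Lemma A.4.** If $F$ is holomorphic on the open unit disk and $|F|\le M$, then

$$\Big|F(\rho)-\sum_l\alpha_lF(z_l)\Big|\le\frac{M\rho^k}{1-\rho}.$$

Moreover, $\sum_l|\alpha_l|\le\{4e\max(1,d/k)\}^{k-1}$.

*Proof.* For $\rho<R<1$, Hermite's interpolation formula expresses the difference as

$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}\frac{F(\zeta)}{\zeta-\rho}\prod_l\frac{\rho-z_l}{\zeta-z_l}\,d\zeta.$$

Since $0<z_l\le\rho$, we have $0\le(\rho-z_l)/(1-z_l)\le\rho$. Letting $R\uparrow1$ proves the first claim.

The nodes are equally spaced and $|\rho-z_i|\le1$, so

$$|\alpha_l|\le\frac{\{2\max(d,k)\}^{k-1}}{(l-1)!\,(k-l)!}.$$

The sum over $l$ is at most $\{4\max(d,k)\}^{k-1}/(k-1)!$. The second claim follows because $k^{k-1}/(k-1)!\le e^{k-1}$. $\square$

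*Proof of Theorem 1.* By Lemma A.2, the function $z\mapsto\pi_n^{\psi(z)}(h)$ is holomorphic on the unit disk and bounded by $e^{2J}$. The function $z\mapsto\Gamma_n(\psi(z))$ is also holomorphic there. Applying (A.3) to the $d$ terms of $\ell_n$ shows that it differs from a constant by at most $Cd$. Constants are reproduced exactly because $\sum_l\alpha_l=1$.

At $z=\rho$ the two functions equal $\mu_n$ and $\Lambda_n$. Lemma A.4 therefore gives

$$\Big|\mu_n-\sum_l\alpha_l\pi_n^{\beta_l}(h)\Big|+\frac1d\Big|\Lambda_n-\sum_l\alpha_l\Gamma_n(\beta_l)\Big|\le C\rho^k.$$

Since $\beta_ld\le k$, Lemma A.3 and Minkowski's inequality bound the remaining error by

$$\frac{Ce^{Ck}}{\sqrt N}\sum_l|\alpha_l|\le\frac{\{C(1+d/k)\}^k}{\sqrt N}.\qquad\square$$

The lower bound combines Le Cam's two-point method (see Tsybakov 2009) with noisy parities, which are standard hard instances in learning theory. Weak dynamics can transmit a parity of $k$ coordinates with attenuation $e^{-O(k)}$. The total likelihood carries far less information about that parity.

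**Lemma A.5.** Let $3\le k\le d/2$ and $N\le\lfloor d/k\rfloor^{k-2}/32$. Put $m=\lfloor d/k\rfloor-1$ and $n=1+\lceil\log_2k\rceil$. There are a number $\omega\in[(a\tau^2)^k,1)$ and, for each $\sigma=\pm1$, a random member of $\mathcal M_d$ with a one-coordinate target $|h|\le1$, such that

$$\mu_n=\frac{a+\sigma\omega}{1+\sigma a\omega},\qquad\Lambda_n=-d\log2+m\log(1+\sigma a\omega),\qquad p(y_{1:n-1})=2^{-d(n-1)}.\tag{A.6}$$

For every simulation algorithm with budget $N$, the laws of its output under $\sigma=1$ and $\sigma=-1$ are within $1/2$ in total variation.

*Proof. Step 1: The models.* Let the coordinates be signs, with uniform reference measure. Choose $m$ disjoint groups of $k$ coordinates, and number each group $1,\ldots,k$. Put $k_1=k$ and $k_t=\lceil k_{t-1}/2\rceil$, so that $k_n=1$. Call the first $k_t$ coordinates of each group active at time $t$.

At time one, all signs are independent and uniform. For $2\le t\le n$, active coordinate $i$ of a group equals $x_{t-1}^{2i-1}x_{t-1}^{2i}$ times an independent noise sign of mean $\tau$. The second factor is omitted if $2i>k_{t-1}$. At time $n$ the one active coordinate of each group, called its root, is also multiplied by $\sigma$. All other coordinates, including all those after time $n$, are fresh uniform signs.

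The observations are signs, and their observed values are all $+1$. The observation density is $(1+ay^vx^v)/2$ for every coordinate at time one and for the roots at time $n$. It is $1/2$ elsewhere. The target $h$ is the first root.

Condition (C1) holds with $\mathcal N(i)=\{i,2i-1,2i\}\cap\{1,\ldots,k\}$ within each group and $\mathcal N(v)=\{v\}$ outside the groups. The transition densities lie in $[1-\tau,1+\tau]$, and $\log\{(1+a)/(1-a)\}=B$. Thus (C2) holds with $\bar p=1$.

Given $y_1$, the initial signs are independent with mean $a$. Each root equals $\sigma$ times the product of the initial signs of its group and $\sum_{t=2}^nk_t$ noise signs. This sum is at most $2k$, because $k_t\le2k_{t-1}/3$ for $2\le t\le n$. Given $y_{1:n-1}$, the roots are therefore independent with mean $\sigma\omega$, where $(a\tau^2)^k\le\omega<1$. Bayes' formula gives (A.6).

*Step 2: Calls that do not return states.* For a first-generation particle, let $S$ be the sum of its $d$ signs and let $u\in\{-1,1\}^m$ list the products of its signs over the groups. In each of generations $2,\ldots,n$, the product of the active signs in a group equals the corresponding product for the parent times fresh noise. Generation $n$ has the additional factor $\sigma$.

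The returned values are functions of $S$ in generation one, functions of the roots in generation $n$, and constants otherwise. Whatever branching it uses, the run of the algorithm can thus be reproduced, without knowledge of $\sigma$, from $N$ independent copies of $(S,\sigma u)$.

Let $Q_\sigma$ be the law of $(S,\sigma u)$. Let $Q_0$ be the law of $(S,u')$, where $u'$ is uniform and independent of $S$. Writing $u_G=\prod_{i\in G}u_i$, we have

$$\frac{dQ_\sigma}{dQ_0}(S,u')=\sum_{G\subset\{1,\ldots,m\}}\sigma^{|G|}u'_G\,E[u_G|S].$$

If $|G|=j$, exchangeability shows that $E[u_G|S]$ is the average of all $\binom d{kj}$ products of $kj$ distinct initial signs. These products are orthonormal, and so are the $u'_G$ under $Q_0$. Hence

$$\chi^2(Q_\sigma\|Q_0)=\sum_{j=1}^m\binom mj\Big/\binom d{kj}.$$

Choosing $j$ elements from each of $k$ disjoint sets of size $m+1$ shows that $\binom d{kj}\ge\binom{m+1}j^k$. Also, $\binom{m+1}j\ge m+1$ for $1\le j\le m$. Each term of the sum is therefore at most $(m+1)^{1-k}$, and

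$$\chi^2(Q_\sigma\|Q_0)\le(m+1)^{2-k}.$$

The Kullback–Leibler divergence is at most $\chi^2$ and adds over independent copies. Pinsker's inequality and the triangle inequality give

$$\mathrm{TV}(Q_1^{\otimes N},Q_{-1}^{\otimes N})\le\sqrt{2N(m+1)^{2-k}}\le1/4.$$

*Step 3: Calls that return states.* Enlarge each coordinate space to $\{1,\ldots,2R\}$, where $R=4ndN^2$. For each $t\le n$ and each $v$, choose independently a uniform random bijection from $\{-1,1\}\times\{1,\ldots,R\}$ to this space. Let the coordinate be the image of its sign and a fresh uniform tag. The dynamics, the likelihood and $h$ act on the decoded signs. After time $n$, let all coordinates be uniform. For every choice of the bijections, the model belongs to $\mathcal M_d$ and satisfies (A.6).

Draw in advance the $N$ tags that can be used at each $(t,v)$. With probability at least $1-ndN^2/R=3/4$, they are distinct within every $(t,v)$. This event is independent of $\sigma$ and of the initial and noise signs.

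On this event, reveal each bijection only when it is evaluated. Every evaluation is at a new argument, so it returns a uniformly chosen unused label, whatever the sign. The algorithm could generate such labels itself, and Step 2 applies. The total variation distance is therefore at most $1/4+1/4$. $\square$

*Proof of Theorem 2.* Corollary 1 gives the upper bounds.

For the lower bounds, suppose that two output laws are within $1/2$ in total variation and that the two target values differ by $D$. The two mean absolute errors then sum to at least $D/2$, so one of them is at least $D/4$.

In (A.6), the values of $\mu_n$ differ by at least $2(1-a^2)\omega$. The values of $\Lambda_n/d$ differ by at least $2ma\omega/d\ge2a\omega/(3k)$. Choose $C_0\ge1$, depending only on $a$ and $\tau$, so that for all $k\ge3$,

$$\min\{(1-a^2)/2,\ a/(6k)\}\,(a\tau^2)^k\ge e^{-C_0k}.$$

Then in both problems,

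$$\text{worst-case error}\ge e^{-C_0k}\quad\text{if }3\le k\le d/2\text{ and }N\le\lfloor d/k\rfloor^{k-2}/32.\tag{A.7}$$

A second bound is needed for very small $\varepsilon$. Take $n=1$ and independent signs with mean $\sigma\omega$, where now $\omega=\tau/\sqrt{8dN}$, and observe them as at time one in Step 1. Each call has Kullback–Leibler divergence at most $d\omega^2$ from a call with uniform signs. The two output laws are thus within $\sqrt{2Nd\omega^2}\le1/2$ in total variation. The values of $\mu_1$ differ by at least $2(1-a^2)\omega$, and those of $\Lambda_1/d$ by at least $2a\omega$. Hence, in both problems,

$$\text{worst-case error}\ge c_1(dN)^{-1/2},\tag{A.8}$$

where $c_1>0$ depends only on $a$ and $\tau$.

Suppose now that budget $N$ achieves error $\varepsilon=e^{-L}$, with $L$ larger than a suitable constant.

If $d<2L$, then (A.8) gives $N\ge c_1^2e^{2L}/(2L)\ge e^L$. This suffices because $\log(2+d/L)\le\log4$.

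If $d\ge2L$, take $k=\lfloor L/(2C_0)\rfloor$. Then $k\ge\max\{14,L/(4C_0)\}$ and $e^{-C_0k}>\varepsilon$. Also, $\lfloor d/k\rfloor\ge2d/L-1\ge1+d/L\ge3$. By (A.7),

$$N>\frac{(1+d/L)^{k-2}}{32}\ge(1+d/L)^{k-7}\ge(2+d/L)^{k/4}.$$

Taking logarithms completes the proof. $\square$

*Proof of Corollary 2.* Fix an integer $M\ge2$ with $\kappa\log M\ge C_0+1$ and $\log M\ge2C_0+1$. Put $k=\lfloor d/M\rfloor$, and let $d$ be large enough that $k\ge7$. Lemma A.5 and (A.7) then apply to every budget up to $M^{k-7}$.

For (i), taking $N=M^{k-7}$ gives

$$A\ge e^{-C_0k}M^{\kappa(k-7)}\ge M^{-7\kappa}e^k.$$

For (ii), use the models of Lemma A.5, for which $n\le\lceil\log_2d\rceil$. Their likelihoods $p(y_{1:n})$ have ratio at least $(1+a\omega)/(1-a\omega)$. An estimate with relative error less than $a\omega$ therefore identifies $\sigma$.

By Chebyshev's inequality, the average of $R'=\lfloor8(1+V)/(a\omega)^2\rfloor$ independent runs has this accuracy with probability at least $7/8$. Its two laws are then at least $3/4$ apart in total variation, which forces $R'N>M^{k-7}$. Since $a\omega\ge e^{-C_0k}$, we obtain

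$$N(1+V)\ge M^{-7}e^k/8.$$

Both bounds are at least $e^{cd}$ for large $d$. $\square$

*Proof of Proposition 1.* Let $x_1$ consist of independent uniform signs. For (i), observe each sign with density $(1+ay^vx_1^v)/2$, and put $a'=a$. For (ii), let $y_1$ be uninformative, let $x_2^v$ equal $x_1^v$ times an independent sign of mean $\tau$, observe $x_2$ in the same way, and put $a'=a\tau$.

In both cases the informative observation $y$ is uniform on $\{-1,1\}^d$, and the posterior mean of $x_1^v$ is $a'y^v$. The particles $x_1^{(1)},\ldots,x_1^{(N)}$ are independent of $y$. In (i), this holds because all $N$ possible first-generation draws can be made in advance.

Any convex combination $\hat x$ of the particles satisfies

$$\frac1d\sum_v|\hat x^v-a'y^v|\ge a'-\frac1d\sum_vy^v\hat x^v\ge a'-\frac1d\max_j\sum_vy^vx_1^{(j),v}.$$

By the sub-Gaussian maximal inequality, the last maximum has expectation at most $\sqrt{2d\log N}$. The claimed bound therefore holds on average over $y$ and $v$, and hence for some $y$ and $v$. $\square$
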